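# Submodular Surrogates for Arbitrary Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

If each of $m$ goals has an adaptive submodular surrogate, does the goal "reach any one of them" have one too? The DIRECT algorithm of Chen et al. combines edge-cutting objectives by a Noisy-OR, but this construction fails for general objectives. We show that it has a sharp repair: multiply the product of the $m$ residuals by the probability of the observations, raised to the power $m-1$. The result is adaptive submodular for every prior and all adaptive submodular inputs, and it has the smallest range among all OR gates with this property. The correction can always be dropped if and only if the tests are independent. For dependent tests, no construction avoids paying for the prior: two goals of range one can force every surrogate to have exponential range. We also determine the approximability of the disjunction. For goals of range $Q$, a greedy rule achieves ratio $m(4+\ln Q)$, and no efficient policy achieves $m(1+\ln Q)-\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

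## 1 Introduction

Information gathering can often end in several acceptable ways. A robot may stop sensing once it has localized an object, or once it has surveyed enough of the room to work around it. Each condition may come with its own adaptive submodular measure of progress [2], and hence with its own greedy algorithm. Committing to one condition in advance can be wasteful, because the observations determine which is cheapest to meet. We would like to combine the measures without examining how each was built.

**Related work** The Noisy-OR $1-\prod_i(1-f_i)$ preserves classical monotone submodularity [4, 5]. Chen et al. [1] prove that it is adaptive submodular when the $f_i$ are EC² objectives [3]. They note that this fails in general, and attribute their success to slack in EC². The closest general result is due to Grammel et al. [6, Lemma 3]: the OR of a *pointwise* submodular function with the eliminated probability mass is adaptive submodular. We take the idea of multiplying by the surviving mass from them. Their lemma does not cover adaptive submodular inputs, which need not be pointwise submodular. Navidi et al. [7] improve the guarantees of [1], again using pointwise submodularity and an explicit list of hypotheses.

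For one goal of range $Q$, the greedy bound $1+\ln Q$ stated in [2] has a gap in its proof [8] and is false in general [9]. Al-Thani et al. [10] prove the bound $4(1+\ln Q)$. They also treat several goals that must *all* be reached. We know of no earlier closure theorem or tight approximation bound for disjunctions of arbitrary adaptive submodular goals.

**Our contributions** We give an OR gate that preserves adaptive submodularity unconditionally, and prove that it is the best such gate. The underlying lemma contains the closure results of both [1] and [6]. We characterize the priors for which the plain Noisy-OR is always safe, and show that for other priors every surrogate may need exponential range. Finally, we locate the approximation threshold of the disjunction at $m\ln Q+\Theta(m)$. Thus a guarantee linear in $m$, like that of DIRECT, is unavoidable for general goals.

## 2 Background and Problem Statement

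**Goals and their disjunction.** There are $n$ tests. Test $t$ has cost $c(t)>0$ and a finitely valued outcome $X_t$, and the outcomes have a known joint prior. A *state* $\psi$ is a set of test–outcome pairs whose probability $P(\psi)$ is positive. The smallest such probability is $p_{\min}$. We write $\psi+(t,a)$ for $\psi\cup\{(t,a)\}$. A function on states is *nonincreasing* if adding observations never raises it.

It is convenient to replace an objective $f$ by $g=1-f$. A *residual* is a nonnegative, nonincreasing function $g$ on states. Its marginal benefit is

$$\Delta_g(t\mid\psi)=g(\psi)-\mathbb E\big[g(\psi+(t,X_t))\mid\psi\big].$$

This lies in $[0,g(\psi)]$ and vanishes if $t$ has been performed. We call $g$ *admissible* if $\Delta_g(t\mid\cdot)$ is nonincreasing for every $t$. So $g$ is an admissible residual exactly when $f\le1$ is strongly adaptive monotone and adaptive submodular in the sense of [1].

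A *goal* is an admissible residual with $g(\emptyset)=1$. It is *reached* when $g=0$. Its *range* $Q$ is the reciprocal of its smallest positive value, the quantity written $Q/\eta$ in [2].

Given goals $g_1,\dots,g_m$ with ranges $Q_1,\dots,Q_m$, a state is *solved* if at least one goal is reached. In the *disjunction problem*, every complete outcome vector is solved, and we seek a policy that reaches a solved state at minimum expected cost. An optimal policy is denoted by $\pi^*$.

**Existing constructions.** The residual of the Noisy-OR is $\prod_i g_i$. We will use one elementary case in which it is admissible. Suppose that $g$ and $h$ are admissible on two independent blocks of tests, and each depends only on its own block. Then $\Delta_{gh}$ equals $h\Delta_g$ on the first block and $g\Delta_h$ on the second, so $gh$ is admissible. We call this the *block rule*.

## 3 The Mass-Corrected Noisy-OR

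We first repair the surrogate and then improve the resulting guarantee. All proofs are in Appendix C.

**The construction** Call a residual $g$ *weakly admissible* if $P(\cdot)\,\Delta_g(t\mid\cdot)$ is nonincreasing for every $t$. Admissible residuals have this property. So do residuals of pointwise submodular objectives, because for them every term of

$$P(\psi)\Delta_g(t\mid\psi)=\sum_a P(\psi+(t,a))\,\big[g(\psi)-g(\psi+(t,a))\big]$$

is nonincreasing.

**Lemma 1.** *If $g$ and $h$ are weakly admissible, then $Pgh$ is admissible.*

Taking $h=1$ recovers the lemma of [6]. Lemma 1 also identifies the slack in EC². If $W$ is the weight of the uncut edges, then $W/P$ is already weakly admissible. Hence $Wh=P\cdot(W/P)\cdot h$ is admissible for every weakly admissible $h$, which implies Lemma 1 of [1]. Each EC² objective carries its own correction factor.

To state what is optimal in general, define an *OR gate* to be a function $\Phi:(0,1]\times[0,1]^m\to[0,\infty)$ such that $\Phi(1,\mathbf 1)=1$, and $\Phi(p,z)=0$ exactly when some $z_i=0$. No regularity is assumed. The gate is *valid* if $\Phi(P,g_1,\dots,g_m)$ is an admissible residual for every prior and all goals $g_1,\dots,g_m$.

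**Theorem 2.** *The gate*

$$\Phi^*(p,z)=p^{\,m-1}\prod_{i=1}^m z_i \tag{1}$$

*is valid. Every valid OR gate $\Phi$ satisfies $\Phi\le\Phi^*$ everywhere.*

The surrogate given by (1) has range at most $p_{\min}^{-(m-1)}\prod_iQ_i$. Smaller positive values mean a larger range, so no valid gate has a smaller range on any instance. In particular, the exponent $m-1$ cannot be lowered, and for $m\ge2$ no function of the objective values alone is a valid gate. Since sums preserve admissibility, we also obtain a surrogate for every AND/OR formula of goals.

For a fixed prior, the need for a correction has an exact description.

**Theorem 3.** *Fix a prior and $m\ge2$. The product of every $m$ goals is admissible if and only if the test outcomes are mutually independent.*

**Improving the bound by adding relative benefits** The range of (1) brings $p_{\min}$ into the greedy guarantee. We can avoid this by giving up on a single surrogate. At an unsolved state $\psi$, let $\pi_{\mathrm{sum}}$ perform a test attaining

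$$r(\psi)=\max_t\ \frac1{c(t)}\sum_{i=1}^m\frac{\Delta_{g_i}(t\mid\psi)}{g_i(\psi)}. \tag{2}$$

This score comes from Azar and Gamzu [11], who used it to minimize the sum of the cover times of all goals; see also [10]. We analyze it for the time to reach the first goal.

**Theorem 4.** *For every prior,* $\ \mathrm{cost}(\pi_{\mathrm{sum}})\le\sum_{i=1}^m(4+\ln Q_i)\cdot\mathrm{cost}(\pi^*)$.

## 4 Lower Bounds

Three families of instances show the limits of other approaches. The first two use the following pair of tests. With probability $1/m$, both return $*$. Otherwise they return independent uniform elements of $\mathbb Z_m$. Let $e_i=0$ if a $*$ has been seen, or if both outcomes have been seen and sum to $i$ modulo $m$. Let $e_i=1$ otherwise. Whenever $e_i=1$, each unperformed test has benefit exactly $1/m$. So $e_i$ is a goal.

**Arbitrary surrogates.** Theorem 2 concerns gates. A surrogate tailored to the instance might conceivably do without the prior. The next result rules this out.

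**Theorem 5.** *For every even $n$, there are two goals of range $1$ on $n$ tests such that every goal vanishing exactly on the solved states has range at least $(3/2)^{n/2}\ge p_{\min}^{-0.19}$.*

The instance is a decision region determination problem with $n$ regions. Together with Theorem 2, it shows that the worst-case increase in range for two goals is $p_{\min}^{-\Theta(1)}$.

**The uncorrected Noisy-OR.** One could ignore the failure of adaptive submodularity and run the policy $\pi_{\mathrm{OR}}$ that is greedy for $\prod_i g_i$. This loses an additional factor of order $m$.

**Theorem 6.** *The approximation ratio of $\pi_{\mathrm{OR}}$ is at most $m(4+\sum_i\ln Q_i)$. For every $m\ge2$ and every power of two $Q\ge2$, there are $m$ goals of range $Q$ on which its ratio is at least $m^2\log_2(Q)/6$.*

**Arbitrary efficient policies.** With deterministic tests, one can cover each goal separately [12] and keep the cheapest solution, so the ratio does not depend on $m$. With random outcomes, Theorem 4 is nearly exact.

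**Theorem 7.** *Fix an integer $m\ge1$, a rational $Q\ge1$, and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $m(1+\ln Q)-\varepsilon$ for disjunctions of $m$ goals of range at most $Q$. This holds even for succinctly described instances on which $P$, $g_i$ and $\Delta_{g_i}$ can be computed exactly, and outcomes can be sampled, in polynomial time.*

Theorems 4 and 7 agree up to an additive $3m$. The case $Q=1$ also separates independent from dependent tests. With independent tests, Theorem 3 merges the $m$ goals into a single goal of range one, giving ratio $4$. With dependent tests, ratio $m-\varepsilon$ is already hard.

The priors in Theorem 7 have exponentially large support. The theorem makes no claim about explicitly listed hypotheses.

## 5 Conclusion

Adaptive submodular goals are closed under disjunction once their product is multiplied by $P^{m-1}$, and this is the optimal gate. The approximation threshold for reaching one of $m$ goals is $m\ln Q+\Theta(m)$. Two quantitative questions remain open. The additive constant per goal lies between $1$ and $4$. Also, for surrogates that are not gates, we do not know whether the exponent of $1/p_{\min}$ must grow with $m$.

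## References

[1] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015.

[2] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[3] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[4] A. Guillory and J. Bilmes. Simultaneous learning and covering with adversarial noise. In *ICML*, 2011.

[5] A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *SODA*, 2014.

[6] N. Grammel, L. Hellerstein, D. Kletenik, and P. Lin. Scenario submodular cover. arXiv:1603.03158.

[7] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. arXiv:1606.01530.

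[8] F. Nan and V. Saligrama. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771.

[9] B. Harris and V. Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995.

[10] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[11] Y. Azar and I. Gamzu. Ranking with submodular valuations. In *SODA*, 2011.

[12] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

[13] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[14] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[15] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[16] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

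## A Table of Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | numbers of tests and goals |
| $\psi$, $P(\psi)$ | a state and its probability |
| $p_{\min}$ | smallest probability of a state |
| $g_i$, $Q_i$ | goal $i$ and its range |
| $\Delta_g(t\mid\psi)$ | expected decrease of $g$ from test $t$ |
| $\Phi^*$ | the mass-corrected gate (1) |
| $r(\psi)$ | the best score in (2) |
| $\pi^*$, $\pi_{\mathrm{sum}}$, $\pi_{\mathrm{OR}}$ | optimal policy, greedy policy for (2), greedy policy for $\prod_i g_i$ |

## B Efficient Computation of the Corrected Objective

Let $G=\Phi^*(P,g_1,\dots,g_m)$ and $\mu_a=\Pr[X_t=a\mid\psi]$. Since $P(\psi+(t,a))=\mu_aP(\psi)$,

$$\Delta_G(t\mid\psi)=P(\psi)^{m-1}\Big[\prod_i g_i(\psi)-\sum_a\mu_a^{\,m}\prod_i g_i(\psi+(t,a))\Big].$$

The leading factor is the same for all tests. The greedy choice is therefore obtained from that of the plain Noisy-OR by replacing $\mu_a$ with $\mu_a^m$.

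## C Proofs

### C.1 Proof of Lemma 1

The function $G=Pgh$ is a residual. Fix states $\psi\subseteq\psi'$ and a test $t$. If $t$ is performed in $\psi'$, or if $g(\psi')h(\psi')=0$, then $\Delta_G(t\mid\psi')=0$ and there is nothing to prove. Otherwise, rescale $g$ and $h$ so that $g(\psi')=h(\psi')=1$. Put

$$\alpha=g(\psi)\ge1,\qquad \beta=h(\psi)\ge1,\qquad \sigma=P(\psi')/P(\psi).$$

Let $\mu$ and $\nu$ be the laws of $X_t$ given $\psi$ and $\psi'$. Then $\mu_a\ge\sigma\nu_a$. Define

$$x_a=\mu_a\,g(\psi+(t,a)),\qquad x'_a=\nu_a\,g(\psi'+(t,a)),$$

with value zero for impossible outcomes. Define $y_a,y'_a$ in the same way from $h$, and let $S=\sum_ax'_ay'_a$. Then

$$\Delta_G(t\mid\psi)=P(\psi)\Big(\alpha\beta-\sum_ax_ay_a\Big),\qquad \Delta_G(t\mid\psi')=P(\psi)\,\sigma(1-S). \tag{3}$$

The numbers $u_a=x_a-\sigma x'_a$ and $v_a=y_a-\sigma y'_a$ are nonnegative. Weak admissibility of $g$ says that $\alpha-\sum_ax_a\ge\sigma(1-\sum_ax'_a)$, that is, $\sum_au_a\le\alpha-\sigma$. Likewise $\sum_av_a\le\beta-\sigma$. With $\bar x=\max_ax'_a$ and $\bar y=\max_ay'_a$, we obtain

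$$\sum_ax_ay_a\le\sigma^2S+\sigma(\alpha-\sigma)\bar y+\sigma(\beta-\sigma)\bar x+(\alpha-\sigma)(\beta-\sigma).$$

Subtract this from the identity

$$\alpha\beta=\sigma^2+\sigma(\alpha-\sigma)+\sigma(\beta-\sigma)+(\alpha-\sigma)(\beta-\sigma).$$

Using $\alpha,\beta\ge1$ and $\bar x,\bar y\le1$ gives

$$\alpha\beta-\sum_ax_ay_a\ge\sigma^2(1-S)+\sigma(1-\sigma)(2-\bar x-\bar y). \tag{4}$$

We claim that $\bar x+\bar y\le1+S$. If the two maxima occur at the same outcome, then $\bar x+\bar y\le1+\bar x\bar y\le1+S$. If they occur at distinct outcomes $a,b$, then $\bar x+\bar y\le\nu_a+\nu_b\le1$. So the right side of (4) is at least $\sigma(1-S)$, and (3) completes the proof. ∎

**Remark (EC²).** Hypotheses are divided into classes, and two hypotheses in different classes are joined by an edge weighted by the product of their masses. Let $W(\psi)$ be the weight of the edges with both endpoints consistent with $\psi$.

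Suppose we add to the consistent set a hypothesis of mass $q$, and let $z$ be the consistent mass outside its class. Then $W$ grows by $qz$ and $P$ grows by $q$. Every edge has an endpoint outside that class, so $W\le zP$, and $W/P$ does not decrease. Thus $W/P$ is a residual. Moreover,

$$P(\psi)\Delta_{W/P}(t\mid\psi)=W(\psi)-\sum_aW(\psi+(t,a))$$

is the weight of the surviving edges whose endpoints disagree on $t$. This is nonincreasing, so $W/P$ is weakly admissible.

### C.2 Proof of Theorem 2

Validity follows from Lemma 1 by induction, since

$$P^{m-1}\prod_{i\le m}g_i=P\cdot\Big(P^{m-2}\prod_{i<m}g_i\Big)\cdot g_m.$$

Now let $\Phi$ be any valid gate, and put $F(p)=\Phi(p,\mathbf1)$.

*Step 1: $\Phi(p,z)\le F(p)\prod_iz_i$.* Fix $p$, an index $i$, and the coordinates $z_j$ for $j\ne i$. Let $\varphi(x)$ be the value of the gate at $z_i=x$. Consider an instance with the following tests:

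- a test that has an outcome of probability $p$ and is ignored by all goals;
- a deterministic test that lowers each $g_j$, $j\ne i$, from $1$ to $z_j$;
- further deterministic tests that subtract fixed amounts, totaling at most $1$, from $g_i$.

Every marginal benefit is constant until its test is performed, so these functions are goals. After the outcome of probability $p$ and the second test have been observed, the gate has value $\varphi(g_i)$.

Using two subtractions shows that $\varphi$ is nondecreasing. Using $M$ subtractions of $1/M$, admissibility shows that $\varphi(k/M)-\varphi((k-1)/M)$ is nondecreasing in $k$. Since $\varphi(0)=0$, we get $\varphi(k/M)\le(k/M)\varphi(1)$. Letting $M\to\infty$ and using monotonicity gives $\varphi(x)\le x\varphi(1)$. Apply this to each coordinate in turn.

*Step 2: $F(p)\le p^{m-1}$.* Fix $\sigma\in(0,1)$. Keep the first test above, and add two tests $s,t$ that return the *same* bit. This bit is independent of the first test and equals $1$ with probability $\sigma$. Let $g=0$ if $s$ or $t$ has returned $0$, let $g=\sigma$ if both have returned $1$, and let $g=1$ otherwise. At any state with $g>0$, each unperformed test among $s,t$ has benefit $1-\sigma$. So $g$ is a goal.

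Take $g_1=\dots=g_m=g$, and let $\psi$ consist of the outcome of probability $p$. For the gate, the benefit of $t$ at $\psi$ is $F(p)-\sigma F(\sigma p)$. By Step 1, its benefit at $\psi+(s,1)$ is

$$F(\sigma p)-\Phi(\sigma p,\sigma\mathbf1)\ge(1-\sigma^m)F(\sigma p).$$

Validity therefore gives $F(p)\ge(1+\sigma-\sigma^m)F(\sigma p)$. For $q\in(0,1)$, apply this $M$ times with $\sigma=q^{1/M}$:

$$1=F(1)\ge\big(1+q^{1/M}-q^{m/M}\big)^MF(q).$$

The factor multiplying $F(q)$ tends to $q^{-(m-1)}$. Steps 1 and 2 together give $\Phi\le\Phi^*$. ∎

### C.3 Proof of Theorem 3

*Independent tests.* It suffices to treat two factors $g,h$. Fix $\psi\subseteq\psi'$ and a test $t$ not performed in $\psi'$. Write $g,g',g_a,g'_a$ for the values at $\psi$, $\psi'$, $\psi+(t,a)$ and $\psi'+(t,a)$, and similarly for $h$. The outcome $a$ has the same law at both states, so admissibility reads $\mathbb E[g_a-g'_a]\le g-g'$. Hence

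$$\begin{aligned}\mathbb E[g_ah_a-g'_ah'_a]&=\mathbb E[(g_a-g'_a)h_a+g'_a(h_a-h'_a)]\\&\le(g-g')h+g'(h-h')=gh-g'h'.\end{aligned}$$

This is admissibility of the product.

*Dependent tests.* Some two tests are conditionally dependent given some state. Otherwise, adding an observation would never change the law of an unperformed test, and the tests would be independent. So there are a state $\psi$, distinct unperformed tests $s,t$, and outcomes $a,b$ with

$$\Pr[X_s=a,X_t=b\mid\psi]=\sigma\tau/\kappa,\qquad 0<\kappa<1,$$

where $\sigma=\Pr[X_s=a\mid\psi]$ and $\tau=\Pr[X_t=b\mid\psi]$ are positive. Let $\omega=\psi+(s,a)+(t,b)$ and define

$$g(\chi)=\begin{cases}0&\text{if }\chi\not\subseteq\omega,\\ \kappa&\text{if }\chi=\omega,\\ 1&\text{if }\psi\subseteq\chi\subsetneq\omega,\\ 2^{|\omega|-|\chi|}&\text{if }\chi\subseteq\omega\text{ and }\psi\not\subseteq\chi.\end{cases}$$

This is a residual. To check admissibility, we need only consider $\chi\subsetneq\chi'\subseteq\omega$ and a test $u$ not performed in $\chi'$.

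- If $\psi\not\subseteq\chi$, every proper extension of $\chi$ has value at most $g(\chi)/2$. Thus $\Delta_g(u\mid\chi)\ge g(\chi)/2\ge g(\chi')\ge\Delta_g(u\mid\chi')$.
- If $\psi\subseteq\chi$ and $u\notin\{s,t\}$, the two benefits are $g(\chi)\ge g(\chi')$.
- If $\psi\subseteq\chi$ and $u=t$, then $\chi=\psi$ and $\chi'=\psi+(s,a)$. Both benefits equal $1-\tau$. The case $u=s$ is symmetric.

So $g/g(\emptyset)$ is a goal. However,

$$\Delta_{g^m}(t\mid\psi)=1-\tau<1-\tau\kappa^{m-1}=\Delta_{g^m}(t\mid\psi+(s,a)).\qquad∎$$

**Remark.** If goals are required to vanish on all complete outcome vectors, the condition becomes independence of every $n-1$ tests. For necessity, choose $\omega$ within $n-1$ dependent tests. For sufficiency, the only new case is that $t$ is the last unperformed test in $\psi'$. Admissibility then reads $\mathbb E[g_a\mid\psi]\le g-g'$, so $\mathbb E[g_ah_a\mid\psi]\le(g-g')h\le gh-g'h'$.

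### C.4 Proof of Theorem 4

We may take $\pi^*$ to be deterministic. Let $C>0$ be its cost, as a function of the complete outcome vector. The first lemma adapts the truncation argument of [10, Lemma 2.6].

**Lemma 8.** *For every unsolved $\psi$ and every $\theta\in[0,\infty]$,*

$$\Pr[C\le\theta\mid\psi]\le r(\psi)\,\mathbb E[\min(C,\theta)\mid\psi].$$

*Proof.* The residual $\bar g=\sum_ig_i/g_i(\psi)$ is admissible. Condition on $\psi$ and run $\pi^*$ from its beginning, halting before any test that would take its cost above $\theta$. Let $\chi$ be the union of $\psi$ and the observations made so far. Given the history, the next test $t$ lowers $\bar g(\chi)$ in expectation by

$$\Delta_{\bar g}(t\mid\chi)\le\Delta_{\bar g}(t\mid\psi)\le r(\psi)c(t).$$

So the expected total decrease is at most the right side of the claim. The decrease is always nonnegative. It is at least $1$ when $C\le\theta$, since some goal is then reached. ∎

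Taking $\theta=\infty$ shows that $r(\psi)>0$. Hence $\pi_{\mathrm{sum}}$ never repeats a test, and it terminates.

**Lemma 9.** *Let $g$ be a residual with $g(\emptyset)=1$ and $g\ge1/Q$ on unsolved states. There is a function $V\ge0$ on states with $V(\emptyset)\le(4+\ln Q)\,\mathbb E[C]$ such that, for every unsolved $\psi$ and every test $t$,*

$$V(\psi)-\mathbb E[V(\psi+(t,X_t))\mid\psi]\ge\frac{\Delta_g(t\mid\psi)}{r(\psi)\,g(\psi)}.$$

*Proof.* Define

$$H(\psi;z,\lambda)=\mathbb E\big[zC+4(C-\lambda)^+\mid\psi\big]+2\lambda e^{-z}Qg(\psi).$$

Set $V=0$ on solved states. On unsolved states, let $V(\psi)$ be the minimum of $H$ over $\lambda\ge0$ and $z\ge\ln(Qg(\psi))$. All such $z$ are nonnegative. The minimum exists, because we may restrict to $\lambda\le\max C$, and $H\to\infty$ as $z\to\infty$. The choice $(z,\lambda)=(\ln Q,0)$ gives the bound on $V(\emptyset)$.

Let $(z,\lambda)$ be a minimizer at $\psi$, and put $w=2\lambda e^{-z}Qg(\psi)$. We claim that $w\ge1/r(\psi)$.

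- If $z>\ln(Qg(\psi))$, the derivative in $z$ vanishes. Then $w=\mathbb E[C\mid\psi]\ge1/r(\psi)$, by Lemma 8 with $\theta=\infty$.
- If $z=\ln(Qg(\psi))$, then $w=2\lambda$. The right derivative in $\lambda$ is $2-4\Pr[C>\lambda\mid\psi]$, and it is nonnegative. Lemma 8 gives $1/2\le\Pr[C\le\lambda\mid\psi]\le r(\psi)\lambda$.

Let $\psi'=\psi+(t,X_t)$. If $\psi'$ is unsolved, the same pair $(z,\lambda)$ is feasible there. If it is solved, then $V(\psi')=0\le H(\psi';z,\lambda)$. By the tower property,

$$\mathbb E[V(\psi')\mid\psi]\le\mathbb E[H(\psi';z,\lambda)\mid\psi]=V(\psi)-w\,\frac{\Delta_g(t\mid\psi)}{g(\psi)}.\qquad∎$$

To prove the theorem, apply Lemma 9 to each $g_i$ and add the resulting functions. By (2), each test $t$ performed by $\pi_{\mathrm{sum}}$ lowers this sum by at least $c(t)$ in expectation. The sum is nonnegative and starts at no more than $\sum_i(4+\ln Q_i)\,\mathbb E[C]$. ∎

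### C.5 Proof of Theorem 5

Take $k=n/2$ independent copies of the pair from Section 4, with $m=2$. Then $p_{\min}=8^{-k}$. For $i=1,2$, let $g_i$ be the product of the copies of $e_i$. By the block rule, these are goals of range $1$.

A state is solved exactly when it contains a $*$ or both tests of some pair. Equivalently, its consistent outcome vectors all lie in one of the $n$ regions "pair $j$ returns $(*,*)$ or has sum $i$".

Let $G$ be a goal of range $Q$ that vanishes exactly on the solved states. Say that a state has *order $d$* if it contains one outcome other than $*$ from each of the first $d$ pairs, and nothing else. These states are unsolved. Let $\gamma_d$ be the minimum of $G$ over them, so that $\gamma_0=1$ and $\gamma_k\ge1/Q$.

Let $\psi$ have order $d<k$, and let $s,t$ be the next pair. Performing $t$ at $\psi+(s,0)$ always yields a solved state. Performing it at $\psi$ yields a state of order $d+1$ with probability $1/2$. Hence

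$$G(\psi)-\tfrac12\gamma_{d+1}\ge\Delta_G(t\mid\psi)\ge\Delta_G(t\mid\psi+(s,0))=G(\psi+(s,0))\ge\gamma_{d+1}.$$

So $\gamma_d\ge\frac32\gamma_{d+1}$, and $Q\ge(3/2)^k$. Finally, $\log_8(3/2)>0.19$. ∎

### C.6 Proof of Theorem 6

*Upper bound.* Let $G=\prod_ig_i$. For $\delta_i\in[0,1]$ we have $1-\prod_i(1-\delta_i)\ge\frac1m\sum_i\delta_i$. Apply this to the relative decreases of the goals. It shows that the test $t$ chosen by $\pi_{\mathrm{OR}}$ satisfies

$$\frac{\Delta_G(t\mid\psi)}{G(\psi)c(t)}\ge\frac{r(\psi)}m.$$

Lemma 9 does not require admissibility of its residual, so it applies to $G$ with $Q=\prod_iQ_i$. The resulting function decreases by at least $c(t)/m$ in expectation at each step, which gives the bound.

*Lower bound.* Write $Q=2^\ell$. Take one pair from Section 4, with unit costs. Add deterministic tests $t_{ij}$ of cost $m/3$, for $1\le i\le m$ and $0\le j<\ell$. By the block rule,

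$$g_i=\frac{e_i}{Q}\Big(1+\sum_{j:\ t_{ij}\text{ unperformed}}2^j\Big)$$

is a goal of range $Q$. Performing the pair always solves the instance, so $\mathrm{cost}(\pi^*)\le2$.

While the pair is untouched, either of its tests lowers $G$ by an expected fraction $1/m$ per unit cost. If the tests $t_{ij}$ of each goal have so far been taken in decreasing order of $j$, the next one halves $G$, and those with smaller $j$ achieve less. Its rate is $3/(2m)>1/m$. So $\pi_{\mathrm{OR}}$ performs all $m\ell$ deterministic tests first, at cost $m^2\ell/3$. ∎

### C.7 Proof of Theorem 7

We build instances in which every ordinary test lowers every goal by the same expected fraction. This progress is either shared by all goals or concentrated on one random goal. Concentrated progress solves the disjunction much faster, but obtaining it requires a good solution to Label Cover.

**Label Cover.** An instance consists of a biregular bipartite graph $(\mathcal U,\mathcal W,E)$, alphabets $\Sigma,\Sigma'$, and a map $\rho_{uw}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies edge $uw$ if $\rho_{uw}$ sends the label of $u$ to that of $w$. We use the following consequence of the PCP theorem and parallel repetition [13, 14]. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\eta|E|$ edges. The degrees and alphabet sizes are bounded by constants depending only on $\eta$.

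Fix a large integer $R>\max(2,m\ln Q)$ and take $\eta=R^{-4}$. Let $N=|\mathcal U|$ and let $D$ be the degree on $\mathcal U$. By taking disjoint copies, we may assume that $N$ is large.

**Tests.** There is an *ordinary* test of cost $1$ for each $(u,x)\in\mathcal U\times\Sigma$, and a deterministic test $t_0$ of cost $N$. Let $T_w$ be the set of ordinary tests at neighbors of $w$. For a set $S$ of ordinary tests, define

$$B_w(S)=\max_{y\in\Sigma'}\big|\{u\sim w:\ \rho_{uw}(x)=y\text{ for some }(u,x)\in S\}\big|,$$

$$A_w(S)=|S\cap T_w|-B_w(S).$$

Adding a test of $T_w$ raises exactly one of these numbers by one and leaves the other unchanged. So $A=\sum_wA_w$ and $B=\sum_wB_w$ are nondecreasing, and

$$A(S)+B(S)=D|S|. \tag{5}$$

**Prior.** Put $\delta=R/(mDN)$ and $\Lambda=DN|\Sigma|$. Let $J$ be the largest integer with $(1-\delta)^J\ge1/Q$. Draw the following independent *coins*:

- $\alpha_j\in\{0,1\}$ for $J<j\le\Lambda$, equal to $1$ with probability $\delta$;
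- $\beta_j\in\{0,\dots,m\}$ for $1\le j\le\Lambda$, taking each nonzero value with probability $\delta$.

We arrange that the outcomes of $S$ reveal exactly the coins $\alpha_j$ with $j\le A(S)$ and $\beta_j$ with $j\le B(S)$. For this we compose two standard secret-sharing schemes [15, 16] over a prime field of polynomial size greater than $\max(\Lambda,m)$.

To share $\beta_j$, choose a uniform polynomial of degree less than $j$ with constant term $\beta_j$. There are $\Lambda$ *slots* $(w,\ell)$ with $1\le\ell\le|T_w|$. Assign to them the values of the polynomial at distinct nonzero points. Any $j$ slot values determine $\beta_j$, and fewer are independent of it.

Next, for each slot $(w,\ell)$ and each $K\subseteq T_w$ with $B_w(K)\ge\ell$, split the slot value into $|K|$ summands, uniformly at random subject to their sum. Give one summand to each test in $K$. A set $S$ learns the slot value if $B_w(S)\ge\ell$. Otherwise its summands for that slot are independent uniform elements. Thus $S$ obtains exactly $B(S)$ slot values, as required.

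Share $\alpha_j$ in the same way using $A_w$, with fresh randomness for every coin and every split. The outcome of an ordinary test is the list of its summands. Given any state, the unrevealed coins remain independent, with their prior laws.

Since $|T_w|$ is bounded, outcomes have polynomial length and can be sampled efficiently. The summands of a coin are linear functions of its value and of uniform field elements. Their likelihood given that value is therefore computable by Gaussian elimination. Averaging over the value and multiplying over coins gives $P(\psi)$.

**Goals.** Let $S$ be the set of ordinary tests performed in $\psi$. Set $g_i(\psi)=0$ if $t_0$ has been performed, or a revealed $\alpha_j$ equals $1$, or a revealed $\beta_j$ equals $i$. Otherwise set

$$g_i(\psi)=(1-\delta)^{\min(A(S),J)}.$$

This is a residual with $g_i(\emptyset)=1$ and range at most $Q$. By (5), a new ordinary test raises $A+B$ by $D$ units. Each unit either multiplies $g_i$ by $1-\delta$, or reveals a fresh coin that sets $g_i$ to zero with probability $\delta$. For unperformed tests, therefore,

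$$\Delta_{g_i}(t\mid\psi)=\big(1-(1-\delta)^D\big)g_i(\psi)\quad(t\ne t_0),\qquad \Delta_{g_i}(t_0\mid\psi)=g_i(\psi).$$

Both expressions are nonincreasing, so $g_i$ is a goal. It and its benefits are efficiently computable.

**Satisfiable instances.** Perform the $N$ tests of a satisfying labeling one at a time until a goal is reached. If none is reached, perform $t_0$. Along this sequence $B(S)=D|S|$, so each test reveals $D$ fresh $\beta$-coins. They are all zero with probability $(1-m\delta)^D\le e^{-R/N}$. Hence, as $N\to\infty$,

$$\mathrm{cost}(\pi^*)\le\frac1{1-e^{-R/N}}+Ne^{-R}=\frac NR\big(1+Re^{-R}+o(1)\big). \tag{6}$$

**Instances of value at most $\eta$.** We first show that $|S|\le N$ implies $B(S)\le2DN/R^2$. Label each $w$ by a maximizer in the definition of $B_w(S)$. At most $N/R^2$ vertices of $\mathcal U$ have more than $R^2$ labels in $S$, and they contribute at most $DN/R^2$ to $B(S)$. Give every other vertex a uniformly random label from its list, or any label if the list is empty. Each remaining edge counted by $B(S)$ is then satisfied with probability at least $R^{-2}$. So there are at most $R^2\eta DN=DN/R^2$ such edges, proving the claim.

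Let $\mathcal E$ be the event that $\beta_j=0$ for all $j\le2DN/R^2$. A union bound gives $\Pr[\mathcal E]\ge1-2/R$. Let $\tau$ be the first index with $\alpha_\tau=1$, or infinity if there is none. It is independent of $\mathcal E$.

On $\mathcal E$, every policy pays at least $\min(N,\tau/D)$. Indeed, a run that pays less than $N$ avoids $t_0$ and reveals no nonzero $\beta$-coin. It must therefore end with $\tau\le A(S)\le D|S|$.

As $N\to\infty$, we have $\delta J\to\ln Q$, while $\delta DN=R/m>\ln Q$. So $J<DN$ for large $N$, and

$$\mathbb E[\min(DN,\tau)]=J+\frac{1-(1-\delta)^{DN-J}}{\delta}=\frac{1+\ln Q-Qe^{-R/m}+o(1)}{\delta}.$$

Every policy therefore has expected cost at least

$$\frac NR\Big(1-\frac2R\Big)\,m\big(1+\ln Q-Qe^{-R/m}-o(1)\big). \tag{7}$$

**The gap.** For a sufficiently large constant $R$, the bound (7) exceeds $m(1+\ln Q)-\varepsilon$ times the bound (6) by $\Omega(N)$. We may assume that no test is repeated, so every run costs $O(N)$. Given a polynomial-time policy with the stated ratio, we can estimate its expected cost to within a small fraction of this gap by simulating it on sampled outcomes. This decides the Label Cover instance with bounded error, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
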